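# The Price of Reshuffling: Tight Complexity of Nonconvex Optimization without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal methods for nonconvex finite-sum optimization, such as PAGE, sample data with replacement and use $O(n+\sqrt n/\epsilon^2)$ gradients. In practice, data is read in epochs, without replacement. We determine the complexity of this access model and show that it is polynomially larger. For small $\epsilon$, it is $\Theta(n^{3/4}/\epsilon^2)$ under average smoothness and $\Theta(n^{2/3}/\epsilon^2)$ when every component is smooth. Under bounded variance, the best guarantee independent of $n$ is $\Theta(\epsilon^{-5})$, whereas sampling with replacement gives $O(\epsilon^{-3})$ for PAGE and $O(\epsilon^{-4})$ for plain SGD. We also obtain tight bounds under the Polyak–Łojasiewicz (PL) condition. The lower bounds hold for all randomized algorithms, with unlimited memory, adaptive queries to the current component, and adaptively chosen data orders. They are attained by a variant of PAGE under random reshuffling.

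## 1 Introduction

Complexity theory for stochastic optimization mostly assumes independent samples, while training pipelines shuffle the data and read every example once per epoch. Shuffling is widely expected to be at least as good as independent sampling, and this is proved in several regimes. We ask whether the optimal nonconvex rates survive shuffling.

### 1.1 The problem

We consider
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with smooth, possibly nonconvex components. A random point $\hat x$ is an *$\epsilon$-approximate solution* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

### 1.2 Gradient complexity

Sampling with replacement is well understood. SGD uses $O(\epsilon^{-4})$ gradients under bounded variance (Ghadimi and Lan, 2013). SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) build on the recursive estimator of Nguyen et al. (2017). They use $O(n+\sqrt n/\epsilon^2)$ gradients, or $O(\epsilon^{-3})$ under bounded variance. Matching lower bounds under average smoothness are due to Fang et al. (2018), Li et al. (2021) and Arjevani et al. (2023). Peng et al. (2026) extended the finite-sum lower bound to individually smooth components and settled the PL case.

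Less is known without replacement. Reshuffled SGD uses $O(n/\epsilon^2+\sqrt n/\epsilon^3)$ gradients (Mishchenko et al., 2020), which beats SGD once $\epsilon$ is small relative to $n$. Adaptively chosen orders can help further (Lu et al., 2022). Variance reduction has been combined with shuffling (Shamir, 2016; Malinovsky et al., 2023), but the nonconvex guarantees we know of do not improve on the $O(n/\epsilon^2)$ of gradient descent.

The negative results we know of concern the SGD iteration (Safran and Shamir, 2020; De Sa, 2020; Cha et al., 2023). Closest in spirit is the work of Koren et al. (2022), who show that one pass of SGD can leave a large empirical risk on a nonsmooth convex problem. These results leave open whether another method, or a better data order, can match PAGE.

## 2 Our Contributions

We determine, up to absolute constants, how many epochs are needed to solve (1). Table 1 lists the consequences.

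**Table 1.** Number of samples for small $\epsilon$, or large condition number $\kappa$. Other parameters are treated as constants.

| Assumptions | With replacement | Without replacement (this paper) |
|---|---|---|
| Average smoothness | $\Theta(\sqrt n/\epsilon^2)$ | $\Theta(n^{3/4}/\epsilon^2)$ |
| Individual smoothness | $\Theta(\sqrt n/\epsilon^2)$ | $\Theta(n^{2/3}/\epsilon^2)$ |
| Either one, bounded variance, worst case over $n$ | PAGE: $O(\epsilon^{-3})$; SGD: $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-5})$ |
| Average smoothness, PL | $\Theta(\sqrt n\,\kappa\log\frac1\epsilon)$ | $\Theta(n^{3/4}\kappa\log\frac1\epsilon)$ |
| Individual smoothness, PL | $\Theta(\sqrt n\,\kappa\log\frac1\epsilon)$ | $\Theta(n^{2/3}\kappa\log\frac1\epsilon)$ |

- Our main result is a lower bound for every method that reads the data in epochs (Theorem 2). To our knowledge, it is the first algorithm-independent separation between random reshuffling and sampling with replacement in smooth optimization.
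- A variant of PAGE matches this bound under random reshuffling (Theorem 1).
- There are problems on which plain SGD with replacement is polynomially faster than every method without replacement (Corollary 2).

### 2.1 The reshuffled PAGE estimator

Without replacement, a fresh minibatch estimates the mean of the *unread* components. The iterate depends on the components already read, so the estimate is biased. Algorithm 1 limits this bias by moving only during a short initial part of an epoch. It uses the two updates of PAGE on a fixed schedule, with an SVRG control variate (Johnson and Zhang, 2013) in the large-batch update.

> **Algorithm 1 (Reshuffled PAGE).** Input: stepsize $\eta$ and integers $r,\ell$. Start at $x=0$ and repeat the following *phase*.
>
> 1. Set $\tilde x=x$ and spend one epoch computing $\nabla f(\tilde x)$.
> 2. Start a freshly shuffled epoch and perform $\ell$ *rounds*, each as follows.
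>    - With the next $r^2$ indices $I$, set $g=\nabla f(\tilde x)+r^{-2}\sum_{i\in I}(\nabla f_i(x)-\nabla f_i(\tilde x))$.
>    - Take $r$ steps $x^+=x-\eta g$. After each step but the last, use the next $r$ indices $I$ to add $r^{-1}\sum_{i\in I}(\nabla f_i(x^+)-\nabla f_i(x))$ to $g$.
> 3. Let the rest of the epoch pass.
>
> Output a uniformly random point among those from which a step was taken.

### 2.2 The hard instance

We show that no algorithm can avoid this bias. The hard function is a chain of stages, and descending through a stage forces the iterate to record which components were used.

The gradient of component $i$ contains a common useful direction together with a direction private to $i$. Averaging shrinks the private parts but cannot remove them. Repeated tensor squaring then amplifies them until smooth functions can detect them. The exit of the stage is visible only through the recorded components, which are unavailable until the next epoch.

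Chains and random embeddings are standard tools (Woodworth and Srebro, 2016; Carmon et al., 2020). Our variance control adapts the gates of Arjevani et al. (2023). Geometric scaling for PL bounds appears in Yue et al. (2023) and Peng et al. (2026). The new ingredients are the recording mechanism and a flattening lemma that extends the bound from linear-span algorithms to all algorithms.

## 3 Notation and Assumptions

Norms are Euclidean, and Frobenius for matrices. The letters $c,C$ denote positive absolute constants. We assume $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 1 (Bounded variance).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Average smoothness).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3 (Individual smoothness).** Every $\nabla f_i$ is $L_{\max}$-Lipschitz, where $L_{\max}\ge L$.

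**Assumption 4 (PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $\kappa=L/\mu$.

Setting $\sigma=\infty$ or $L_{\max}=\infty$ removes the corresponding assumption.

**Definition 1.** A *without-replacement algorithm* works in epochs, each of which visits every index once. The order may be random, fixed, or chosen adaptively by the algorithm. While visiting $i$, the algorithm may query $(f_i,\nabla f_i)$ at adaptively chosen points. Its memory, computation, randomness and output are unrestricted. Its *sample complexity* is the number of visits, including visits with no query.

This covers reshuffled, shuffle-once and cyclic versions of SGD, Adam, SVRG, SAGA, SARAH and PAGE, with any batch size.

Put $Q=L\Delta/\epsilon^2$, $\chi=L_{\max}/L$ and $\nu=20\sigma/\epsilon$. We will show that one epoch is worth
$$\rho:=\max\Big\{n^{1/4},\ \Big(\frac n\chi\Big)^{1/3},\ \Big(\frac n{\chi\nu}\Big)^{1/2},\ \frac n{\nu^3}\Big\}\tag{2}$$
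steps of gradient descent. Define also
$$s=\min\{\rho,\nu\},\qquad k=\min\{s^2,\chi\rho\},\qquad r=\lfloor s\rfloor,\qquad \ell=\lfloor\rho/s\rfloor.\tag{3}$$
Then $\rho sk=\min\{\rho^4,\chi\rho^3,\chi\nu\rho^2,\nu^3\rho\}=n$.

## 4 General Convergence Results

**Theorem 1 (Upper bound).** Suppose that Assumptions 1–3 hold with $\sigma\ge\epsilon$. If $\rho\ge4$, Algorithm 1 with $\eta=1/(21L)$ and the parameters (3) finds an $\epsilon$-approximate solution in $O(1+Q/\rho)$ epochs, using at most two gradients per visit. If $\rho<4$, gradient descent attains this bound.

**Theorem 2 (Lower bound).** Let $n\ge2$ and $\sigma\ge C\epsilon\log n$, and let $N$ be any integer. There are a dimension $d$ and a distribution over problems satisfying Assumptions 1–3 with the following property. Every without-replacement algorithm that makes at most $N$ queries in $K$ epochs, where $1\le K\le cQ/\rho$, has $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.

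Thus, for $Q\ge C\rho$ and $\sigma\ge C\epsilon\log n$, the optimal sample complexity is
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\min\Big\{n^{3/4},\ n^{2/3}\chi^{1/3},\ \sqrt{\frac{n\chi\sigma}\epsilon},\ \frac{\sigma^3}{\epsilon^3}\Big\}\Big).\tag{4}$$

### 4.1 Nonconvex finite-sum problems

Taking $\sigma=\infty$ in (4) gives the first two rows of Table 1.

**Corollary 1.** Let $Q\ge Cn^{1/3}$. The optimal sample complexity without replacement is $\Theta(n^{3/4}L\Delta/\epsilon^2)$ under Assumption 2. It is $\Theta(n^{2/3}L\Delta/\epsilon^2)$ if every $f_i$ is $L$-smooth.

With replacement, these two classes have the same complexity (Peng et al., 2026).

### 4.2 Guarantees independent of $n$

**Corollary 2.** Let $\epsilon\le c\sigma$ and $L\Delta\ge C\sigma^2$. Under Assumptions 1 and 2, the optimal sample complexity without replacement, in the worst case over $n$, is
$$\Theta\big(L\Delta\sigma^3/\epsilon^5\big).$$
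The lower bound holds even if every $f_i$ is $L$-smooth.

On the same problems, SGD with replacement uses $O(L\Delta\sigma^2/\epsilon^4)$ samples for every $n$.

## 5 Convergence under the PL Condition

In this section $\sigma=\infty$, so $\rho=\max\{n^{1/4},(n/\chi)^{1/3}\}$. The goal is $\mathbb E[f(\hat x)-f^*]\le\epsilon$.

**Theorem 3.** Suppose that Assumptions 2–4 hold and $\epsilon\le c\Delta$. Restarting the method of Theorem 1 reaches this goal in $O((1+\kappa/\rho)\log(\Delta/\epsilon))$ epochs. If $n\ge2$ and $\kappa\ge C\rho$, every without-replacement algorithm needs $\Omega((\kappa/\rho)\log(\Delta/\epsilon))$ epochs, in the sense of Theorem 2.

## 6 Conclusion

In the worst case, reading data in epochs costs a polynomial factor in nonconvex optimization, whatever the estimator or ordering rule. Among all ordering rules, random reshuffling is already minimax optimal.

Our lower bounds concern dimension-free guarantees, and the hard instances have dimension at least exponential in $n$. The complexity in moderate dimension remains open. So does the question of whether a single shuffle, reused in every epoch, can attain (4).

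## A Missing Proofs for the Upper Bound

**Lemma 1 (Li et al., 2021, Lemma 2).** If $f$ is $L$-smooth and $x^+=x-\eta g$, then
$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2+\frac\eta2\|g-\nabla f(x)\|^2.$$

**Lemma 2.** Let $d_1,\dots,d_n$ have mean $\bar d$, variance $v=\frac1n\sum_i\|d_i-\bar d\|^2$, and norms at most $a$. Let $S\subset[n]$ satisfy $|S|\le2n/k\le n/2$. If $\hat d$ is the average over a uniform $b$-subset of $[n]\setminus S$, then
$$\mathbb E\|\hat d-\mathbb E\hat d\|^2\le\frac{2v}b,\qquad \|\mathbb E\hat d-\bar d\|^2\le\min\Big\{\frac{8v}k,\frac{64a^2}{k^2}\Big\}.$$

*Proof.* The variance of the vectors outside $S$ is at most $2v$, which gives the first bound. The bias equals $-(n-|S|)^{-1}\sum_{i\in S}(d_i-\bar d)$. Cauchy–Schwarz and the triangle inequality give the two bounds on it. ∎

**Proof of Theorem 1.** The case $\rho<4$ is the classical bound for gradient descent. Let $\rho\ge4$, so that $k\ge4$.

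A phase takes $H=r\ell\in[\rho/4,\rho]$ steps. Its rounds read at most $2\ell r^2\le2n/k$ indices, so Lemma 2 applies to each minibatch conditionally on the past. Let $D_l$ be the expected sum of squared step lengths in round $l$, and let $D=\sum_lD_l$.

*Recursive updates.* After a step of length $u$, we have $v\le L^2u^2$ and $a\le\chi Lu$. The update therefore has variance at most $2L^2u^2/r$. Whether $k=s^2$ or $k=\chi\rho$, its squared bias is at most $64L^2u^2/r^2$. At any point of round $l$, the accumulated variance is thus at most $2L^2D_l/r$. The accumulated bias has mean square at most $64L^2D_l/r$.

*Large-batch updates.* The update in the first round is exact. If there are further rounds, then $s=\nu$ and $r\ge\nu/2$. Since $v\le4\sigma^2$, the variance is at most $32\sigma^2/\nu^2$. If $k=s^2$, the squared bias obeys the same bound. If $k=\chi\rho$, its mean is at most $64L^2\,\mathbb E\|x-\tilde x\|^2/\rho^2\le64L^2D/H$.

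The error $g-\nabla f(x)$ is the sum of a martingale and these two biases. Summing over a phase gives
$$\sum_t\mathbb E\|g^t-\nabla f(x^t)\|^2\le3(2+64+64)L^2D+\frac{192H\sigma^2}{\nu^2}\le390L^2D+\frac{H\epsilon^2}2.$$
For $\eta=1/(21L)$ we have $\frac1{2\eta}-\frac L2\ge195\eta L^2$, so the terms in $D$ can be dropped in Lemma 1. After $p$ phases,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{42L\Delta}{pH}+\frac{\epsilon^2}2,\tag{5}$$
and the last term is absent when $\ell=1$. Take $p=\lceil84Q/H\rceil$. ∎

## B Missing Proofs for the Lower Bound

In this appendix $\nu\ge\log(2n)$ is a free parameter, and $\rho,s,k,r,\ell$ are given by (2) and (3). Then $r^2\le n$ and $\ell\le n$.

Partition $[n]$ into groups $\mathcal G_1,\dots,\mathcal G_{r^2}$, each of size at least $n/(2r^2)$. For a large absolute constant $C_0$, put
$$m=\lceil\ell r^2/3\rceil,\qquad J=\lceil\log_2(C_0n^3)\rceil,\qquad P=2^J.$$
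Then $n/m\le24k$ and $J=O(r)$. Second derivatives of functions with Lipschitz gradient are understood almost everywhere along lines.

### B.1 Spaces that record the visited components

Let $e_0,\dots,e_n$ be orthonormal, and put
$$v_i=(e_0+e_i)/\sqrt2,\qquad V=\operatorname{span}\{v_1,\dots,v_n\}.$$
The projection of $e_0$ onto $V$ has squared norm $n/(n+1)$.

For a Euclidean space $\mathcal E$, let $\mathbb S(\mathcal E)\subset\mathcal E\otimes\mathcal E$ denote the symmetric matrices on $\mathcal E$. For a tuple $\mathcal E=(\mathcal E_g)_{g\le r^2}$, define
$$\mathcal Y_0(\mathcal E)=\bigoplus_{I\subset[r^2],\,|I|\ge r^2/2}\ \bigotimes_{g\in I}\mathbb S(\mathcal E_g),\qquad \mathcal Y_j(\mathcal E)=\mathbb S(\mathcal Y_{j-1}(\mathcal E)).$$
We regard $\mathcal Y_0(\mathcal E)$ as a subspace of $\bigotimes_g(\mathbb R\oplus\mathbb S(\mathcal E_g))$. Starting from $\mathcal H_0=\mathbb R$, set
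$$\mathcal E_{l,g}=\mathcal H_{l-1}\otimes V,\qquad\mathcal H_l=\mathcal Y_J(\mathcal E_l),\qquad l=1,\dots,\ell.$$

A *history* $\tau=(i_1,\dots,i_u)$ is a sequence of distinct indices. It determines subspaces $\mathcal H_0(\tau)=\mathbb R$ and
$$\mathcal E_{l,g}(\tau)=\sum_{a:\,i_a\in\mathcal G_g}\mathcal H_{l-1}(i_1,\dots,i_{a-1})\otimes v_{i_a},\qquad\mathcal H_l(\tau)=\mathcal Y_J(\mathcal E_l(\tau)).$$
These subspaces grow when $\tau$ is extended.

The next lemma is the core of the proof. It gives weights whose mean is bounded below at every unit vector, although every unvisited weight vanishes on $\mathcal H_\ell(\tau)$.

**Lemma 3.** There are nonnegative functions $w_1,\dots,w_n$ on $\mathcal H_\ell$, with Lipschitz gradients and mean $\bar w$, such that:

(a) $\bar w(y)\ge1/16$ whenever $\|y\|=1$.

(b) If $i\notin\tau$, then $w_i$ vanishes within distance $1/(8n)$ of the unit ball of $\mathcal H_\ell(\tau)$.

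(c) For $\|y\|,\|v\|\le1$, the quantities $w_i(y)$, $\|\nabla w_i(y)\|$ and $\|\nabla^2w_i(y)v\|$ are $O(k)$. Their root mean squares over $i$ are $O(\sqrt k)$. For $\bar w$ they are $O(1)$.

*Proof.* **A basis of trees.** Replacing $V$ by $\mathbb R^{n+1}$, and each $\mathbb S(\mathcal E)$ by $\mathcal E\otimes\mathcal E$, gives a space containing $\mathcal H_l$. Its standard orthonormal basis is indexed by labelled trees of depth $l$, as follows. The root carries $P$ sets $I_1,\dots,I_P\subset[r^2]$, each of size at least $r^2/2$. For each pair $(p,g)$ with $g\in I_p$, it has two edges of *color* $g$. Each edge has a label in $\{0,\dots,n\}$ and leads to a tree of depth $l-1$.

Call a color *frequent* at a vertex if it lies in at least $P/4$ of the sets there. By counting, at least $r^2/3$ colors are frequent at each internal vertex. Call a tree *complete* if, at every internal vertex, every frequent color has an edge with nonzero label.

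**Incomplete trees carry little mass.** Let $y\in\mathcal H_\ell$, and fix a tree shape, meaning everything except the labels. The component of $y$ with this shape lies in a tensor product with one copy of $V$ per edge. Hence, for any $P/2$ specified edges, the trees with label $0$ on all of them carry at most a fraction $(n/(n+1))^{P/2}$ of that component's squared norm.

There are at most $(2Pr^2)^\ell$ pairs of an internal vertex and a color. Summing over pairs and shapes, incomplete trees carry squared norm at most
$$(2Pn)^n e^{-P/(2n+2)}\|y\|^2\le\|y\|^2/100.\tag{6}$$

**Histories force many labels.** Consider a tree in the support of a vector of $\mathcal H_l(\tau)$. All its nonzero labels belong to $\tau$. We claim that, if complete, it has at least $lr^2/3$ distinct nonzero labels.

A nonzero label on an edge of color $g$ lies in $\mathcal G_g$. So the root edges carry at least $r^2/3$ distinct nonzero labels. Let $i_a$ be the earliest of them in $\tau$. The subtree below its edge is complete and lies in the support of a vector of $\mathcal H_{l-1}(i_1,\dots,i_{a-1})$. Its nonzero labels therefore differ from all root labels. The claim follows by induction on $l$.

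**The weights.** If a tree has at least $m$ distinct nonzero labels, mark the $m$ smallest. Otherwise mark none. Let $W_i$ be the coordinate projection onto trees in which $i$ is marked, and $W_0$ the projection onto trees with no mark. Then
$$W_0+\frac1m\sum_{i=1}^nW_i=\mathrm{Id}.\tag{7}$$
Define
$$w_i(y)=\frac nm\Big(\|W_iy\|-\frac1{4n}\Big)_+^2+\Big(\|W_0y\|-\frac14\Big)_+^2.$$

For (a), the second term suffices if $\|W_0y\|\ge1/2$. Otherwise (7) and the triangle inequality give $\sqrt{\bar w(y)}\ge\sqrt{3/4}-1/4$.

For (b), let $y$ be in the unit ball of $\mathcal H_\ell(\tau)$. Then $W_iy=0$. The claim and (6) give $\|W_0y\|\le1/10$.

For (c), note that $w_i$ and $\nabla w_i$ vanish at $0$, and
$$\|\nabla w_i(y+v)-\nabla w_i(y)\|\le\frac{2n}m\|W_iv\|+2\|v\|.$$
By (7), the root mean square of $\frac nm\|W_iv\|$ is at most $\sqrt{n/m}\,\|v\|$. Also $0\preceq\nabla^2\bar w\preceq2\,\mathrm{Id}$. ∎

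### B.2 The hard function

**Cutoffs.** Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[1/2,\infty)$. On any Euclidean space, define
$$\xi(Y)=\beta(\|Y\|)Y,\qquad\phi(Y)=\cos\big(\tfrac\pi2\beta(\|Y\|)\big)\frac Y{\|Y\|},\qquad\hat\phi(Y)=\Big(\sin\big(\tfrac\pi2\beta(\|Y\|)\big),\phi(Y)\Big).$$
The map $\phi$ is zero for $\|Y\|\le1/3$ and has unit norm for $\|Y\|\ge1/2$. The vector $\hat\phi(Y)$ always has unit norm.

For $X=(X_g)_{g\le r^2}$, let $\psi(X)$ be the projection of $\bigotimes_g\hat\phi(X_g)$ onto $\mathcal Y_0$. It is a unit vector if at least half of the $X_g$ have norm at least $1/2$.

For a sequence of vectors $u=(u_j)$, define the *selectors*
$$\omega_j(u)=\beta(\|u_j\|)\,\beta\Big(\sum_{a<j}\beta(\|u_a\|/2)^2\Big).$$
Their supports are pairwise disjoint. If $\|u_a\|\ge1$ for all $a<j$ and $\|u_j\|\le1/4$, then $\omega_j=1$ near $u$.

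All these maps have values, first derivatives and second derivatives bounded by absolute constants. Only $\psi$ and $\omega_j$ need comment.

- For $\psi$, differentiate the tensor product in a direction $v$. Each factor is orthogonal to its first derivative. So the terms with one first derivative are mutually orthogonal, as are those with two. The terms with a second derivative have total norm $O(\sum_g\|v_g\|^2)$.
- For $\omega_j$, the inner sum $\Sigma$ has a bounded block-diagonal Hessian and satisfies $\|\nabla\Sigma\|^2\le C\Sigma$. On the support, $\Sigma\le1/2$.

For $\lambda\ge1$, let $h_\lambda$ vanish on $[\lambda+1,\infty)$. Let $-h_\lambda'$ be piecewise linear, with values $0,0,1,1,0$ at $0,\frac18,\frac14,\lambda,\lambda+1$.

**One stage.** A stage has the following matrix variables, called *blocks*. Each block has a *length* $\lambda$.

- *Leaves* $X_{l,g}\in\mathbb S(\mathcal E_{l,g})$, for $l\le\ell$ and $g\le r^2$, have length $1$. We call $X_l=(X_{l,g})_g$ a *leaf family*.
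- *Nodes* $Y_{l,j}\in\mathcal Y_j(\mathcal E_l)$, for $l\le\ell$ and $1\le j\le J$, have length $1$ if $j<J$. The node $Y_{l,J}$ has length $r$ for $l<\ell$, and length $\rho$ for $l=\ell$.
- The *exit* $z\in\mathbb R$ has length $\rho$.

Write $Y_{0,J}$ for the exit of the preceding stage. In the first stage it is the constant $\rho$. Let $\mathcal C$ be the convex set on which each block is positive semidefinite (PSD) with norm at most $\lambda+2$.

Let $a_{i1}$ be constant on odd $i$ and zero on even $i$, and let $a_{i2}$ be the reverse. Normalize both to have mean $1$ over $i$. Put $a_{ij}=1$ for $j\ge3$. Set
$$\Gamma_{l,1}=\psi(X_l)^{\otimes2},\qquad\Gamma_{l,j}=\phi(Y_{l,j-1})^{\otimes2}\quad(j\ge2).$$
For $i\in\mathcal G_g$, define
$$R_{l,i}=\frac n{|\mathcal G_g|}\Big\langle\big(\phi(Y_{l-1,J}/r)\otimes v_i\big)^{\otimes2},\ \xi\Big(\frac{X_l}{12r}\Big)_g\Big\rangle+\sum_{j=1}^Ja_{ij}\langle\Gamma_{l,j},\xi(Y_{l,j})\rangle.$$
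The first term is the *leaf link* and the others are *node links*. The stage function is
$$S_i=M_1\Big[\frac1r\sum_{\rm leaves}h_1(\|X\|)+\sum_{\rm nodes}h_\lambda(\|Y\|)\Big]-\sum_{l=1}^\ell\omega_l\Big(\frac{Y_{1,J}}r,\dots,\frac{Y_{\ell,J}}r\Big)R_{l,i}-\rho\,w_i\big(\phi(Y_{\ell,J}/\rho)\big)\,\xi(z/\rho).$$
Its last term is the *exit link*.

**The chain.** Take $T$ stages $x=(x_1,\dots,x_T)$ with scales $\theta_t=q^{t-1}$, where $q\in[1/2,1]$. We use $q=1$ for Theorem 2 and $q<1$ for Theorem 3. The blocks of stage $t$ are understood as coordinates of $x_t/\theta_t$. Define
$$F_i(x)=\sum_{t=1}^T\theta_t^2\Big[\omega_t\Big(\frac{z_1}\rho,\dots,\frac{z_T}\rho\Big)S_{t,i}+M_2h_\rho(|z_t|)+\frac{M_3}2\operatorname{dist}^2(x_t/\theta_t,\mathcal C)\Big],\tag{8}$$
and $F=\frac1n\sum_iF_i$. The absolute constants $M_1\ll M_2\ll M_3$ are chosen in this order. Write $F_i=A_i+B_i$, where $B_i$ collects the terms containing exit links.

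**Lemma 4.**

(a) Each $A_i$ is $O(1)$-smooth. The $B_i$ are individually $O(\chi)$-smooth and $O(1)$-smooth on average. The gradients $\nabla F_i$ have variance $O(s^2)$.

(b) We have $\min F=0$, $F(0)\le C\rho\sum_t\theta_t^2$, and
$$F(x)\ge\rho\sum_{t:\,|z_t|\le\rho/2}\theta_t^2.\tag{9}$$

*Proof.* The cutoff bounds and Lemma 3(c) give the following orders of magnitude.

| Term | Value | Gradient | Hessian applied to a unit vector |
|---|---|---|---|
| Leaf link of one component | $r^2$ | $r$ | $1$ |
| Mean leaf link | $r$ | $1$ | $1$ |
| One node link | $1$ | $1$ | $1$ |
| Exit link of one component | $k\rho$ | $k$ | $k/\rho$ |
| Exit links, root mean square | $\sqrt k\rho$ | $\sqrt k$ | $\sqrt k/\rho$ |
| Mean exit link | $\rho$ | $1$ | $1$ |
| Bracket multiplying $M_1$ | $\rho$ | $\sqrt\rho$ | $1$ |

For the second row, the mean link pairs $\xi(X_l/(12r))$ with a vector of $r^2$ matrices of norm at most $1$. For the last row, use $\ell(r+J)=O(\rho)$.

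Each block occurs in at most two node links. So the node links of one round together have value $O(J)$, gradient $O(\sqrt J)$ and Hessian $O(1)$.

Near any point, at most one stage selector and one of its round selectors are nonzero. Each derivative of these selectors contributes $O(1/\rho)$ and $O(1/r)$, respectively. The $t$-th term of (8) involves only stages of scale at least $\theta_t$, so scaling does not increase the bounds. Part (a) now follows from the product rule, $k\le\chi\rho$ and $\sqrt k\le s\le\rho$.

For (b), the mean of $S_{t,i}$ is $O(M_1\rho)$ in absolute value. Its selector vanishes unless $|z_t|\le\rho/2$, and there $h_\rho(|z_t|)\ge\rho/2$. This gives (9) for large $M_2$, and the bound on $F(0)$. Finally, $F=0$ when all exits equal $\rho+1$ and all other blocks vanish. ∎

**Lemma 5.** Let $\epsilon_0=1/400$. If $\|\nabla F(x)\|\le\epsilon_0\theta_t$, then $|z_{t'}|\ge\rho$ for all $t'\le t$.

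*Proof.* In a stage $t'\le t$, differentiate with respect to the blocks and divide by $\theta_{t'}^2$. The resulting gradient has norm at most $\epsilon_0$. Call a block *off* if its norm is below $1/4$, and *on* if its norm exceeds its length.

By the table above, the mean links, with their round selectors, have gradient $O(1)$ in each node and each leaf family. The terms $\omega S$ have mean gradient $O(M_1)$ in each exit. The penalty gradient must balance these terms and the $h$-terms. Hence every node, exit and leaf family is within $O(M_2/M_3)$ of its constraint set.

Write a block as $Y=Y_+-Y_-$, using its positive and negative spectral parts. Let $M$ be the coefficient of its $h$-term. Its $h$-term and penalty together have directional derivative at most
$$\begin{cases}-M+4M_3\|Y_-\|^2&\text{along }Y/\|Y\|,\text{ if }Y\text{ is neither on nor off},\\ 8M\|Y_-\|&\text{along a PSD }\Gamma\text{ with }\|\Gamma\|\le1,\text{ if }Y\text{ is off}.\end{cases}\tag{10}$$
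Indeed, in both cases the penalty gradient is $-M_3Y_-$. Choose $M_3$ so large that $4M_3\|Y_-\|^2$ and $8M_2\|Y_-\|$ are at most $\epsilon_0$ for every node, exit and leaf family, and so that $\|X_l\|<4r$.

By (10) and $M_2\gg M_1$, each of the first $t$ exits is on or off. Suppose one is off, and consider the first such stage. Its selector equals $1$ near $x$. By (10) and $M_1\gg1$, each node of this stage is on or off.

Suppose some $Y_{l,J}$ is off, and take the first such $l$. Its round selector equals $1$ near $x$, and $u=\phi(Y_{l-1,J}/r)$ is a unit vector. The mean leaf link is
$$\frac1{12r}\sum_g\langle\bar\Gamma_g,X_{l,g}\rangle,\qquad\bar\Gamma_g=\frac1{|\mathcal G_g|}\sum_{i\in\mathcal G_g}(u\otimes v_i)^{\otimes2}.$$
Each $\bar\Gamma_g$ is PSD, with $1/4\le\|\bar\Gamma_g\|^2\le1$.

Let $b_1$ leaves of this round be neither on nor off. Moving all of them radially gives $M_1b_1/r\le Cr$, so $b_1\le r^2/4$.

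Let $b_0$ leaves be off. Move each along its $\bar\Gamma_g$. This does not change $\psi$, so (10) gives $b_0/(48r)\le\epsilon_0r+\epsilon_0$. Thus $b_0\le r^2/4$.

At least half of the leaves are therefore on, and $\|\psi(X_l)\|=1$. Let $Y_{l,j}$ be the first off node of the round. Then $\Gamma_{l,j}$ is PSD with unit norm, and locally no other link depends on $Y_{l,j}$. The derivative along $\Gamma_{l,j}$ is at most $-1+\epsilon_0$, a contradiction.

So every $Y_{l,J}$ is on. By Lemma 3(a), the derivative in the exit is at most $-1/16+\epsilon_0$. This is again a contradiction. ∎

### B.3 One stage per epoch

Let $i\notin\tau$ and $\tau'=(\tau,i)$. Define the subspace $\mathcal V(t,\tau,i)$ by the following conditions.

- Stages before $t$ are unrestricted.
- The exit $z_t$ and all later stages are zero.
- In stage $t$, $X_{l,g}\in\mathbb S(\mathcal E_{l,g}(\tau'))$.
- In stage $t$, $Y_{l,j}\in\mathcal Y_j(\mathcal E_l(\tau))$, except that $\tau'$ replaces $\tau$ when $j=1$ and $i$ is odd.

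We associate this subspace with a visit to $i$ in epoch $t$, where $\tau$ lists the earlier visits of that epoch. The subspaces increase along every without-replacement run.

**Lemma 6.** Let $\mathcal V=\mathcal V(t,\tau,i)$, with orthogonal projection $\Pi_{\mathcal V}$. Then $\nabla A_i(\mathcal V)\subset\mathcal V$. Moreover, $B_i=B_i\circ\Pi_{\mathcal V}$ within some positive distance of $\mathcal V$.

*Proof.* Terms of earlier stages involve only unrestricted coordinates. The selectors of later stages vanish near $\mathcal V$, because $z_t=0$. The exit link of stage $t$ vanishes within a fixed distance of $\mathcal V$ by Lemma 3(b). This proves the claim about $B_i$.

A function of block norms has, in each block, a gradient proportional to that block. Projection onto $\mathcal C$ takes positive parts and rescales them, so it preserves every subspace $\mathbb S(\mathcal E')$. It remains to check the leaf and node links.

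*Leaf link.* Let $i\in\mathcal G_g$. The vector $u=\phi(Y_{l-1,J}/r)$ lies in $\mathcal H_{l-1}(\tau)$, so $u\otimes v_i\in\mathcal E_{l,g}(\tau')$. This handles the gradient in $X_l$. The gradient in $u$ is a multiple of the contraction with $v_i$ of
$$X_{l,g}(u\otimes v_i)\in\mathcal E_{l,g}(\tau')\subset\mathcal H_{l-1}(\tau)\otimes V.$$
It therefore lies in $\mathcal H_{l-1}(\tau)$.

*Node links.* An odd component lacks link $2$, and an even component lacks link $1$. So both ends of every link present in $F_i$ use the same history. Such a link has the form $\langle u,\xi(Y_{l,j})u\rangle$, where $u$ and $\xi(Y_{l,j})u$ lie in the same allowed subspace $\mathcal Y_{j-1}$. Its gradient in $Y_{l,j}$ is a combination of $u^{\otimes2}$ and $Y_{l,j}$. Perturbing the input of $\phi$ or $\psi$ orthogonally to its allowed subspace changes $u$, to first order, orthogonally to $\mathcal Y_{j-1}$. The derivative in any such direction is zero. ∎

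### B.4 Arbitrary randomized algorithms

Lemmas 4–6 already give the lower bound for linear-span algorithms. A general algorithm can leave $\mathcal V$ slightly and read exact replies there. The next lemma removes this source of information.

**Lemma 7 (Flattening).** Let $A$ be $L_0$-smooth on a finite-dimensional Euclidean space. Let $\mathcal F$ be a finite family of subspaces, each invariant under $\nabla A$. For every $\gamma>0$ there are a $2L_0$-smooth function $\hat A$ and $\delta>0$ such that:

- $\hat A=\hat A\circ\Pi_{\mathcal V}$ within distance $\delta$ of each $\mathcal V\in\mathcal F$;
- $A$ and $\hat A$ differ by at most $\gamma$ in value and gradient;
- they agree at points farther than $\gamma$ from all members of $\mathcal F$.

*Proof.* Close $\mathcal F$ under intersections, and process its members in order of nondecreasing dimension. We keep all members invariant, and keep the first property, with some positive radius $\delta$, for the processed members.

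To process $\mathcal V$, write $\Pi=\Pi_{\mathcal V}$, $u=\|x-\Pi x\|$ and $D=A-A\circ\Pi$. Invariance gives $\nabla D(x)=\nabla A(x)-\nabla A(\Pi x)$. Hence $\|\nabla D\|\le2L_0u$ and $|D|\le L_0u^2$.

For any $\delta',\gamma'>0$ there is a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\delta',\infty)$, and satisfies $|u\zeta'|+|u^2\zeta''|\le\gamma'$. A slowly varying function of $\log u$ does this. Set
$$A^+=A\circ\Pi+\zeta(u)D.$$
Its Hessian is a convex combination of those of $A$ and $A\circ\Pi$, plus $O(\gamma'L_0)$. The changes in value and gradient tend to zero uniformly with $\delta'$. The first property now holds for $\mathcal V$.

Consider another member $\mathcal W$.

- If $\mathcal W\subsetneq\mathcal V$, it has been processed. Within distance $\delta$ of $\mathcal W$ we have $A(\Pi x)=A(\Pi_{\mathcal W}x)=A(x)$. So $A^+=A$ there.
- If neither subspace contains the other, apply the previous case to $\mathcal V\cap\mathcal W$. For small $\delta'$, a point within $\delta'$ of both subspaces is within $\delta$ of their intersection. So $A^+=A$ within $\delta'$ of $\mathcal W$.
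- If $\mathcal W\supsetneq\mathcal V$, it has not been processed. For $x\in\mathcal W$, the gradient $\nabla A^+(x)$ is a combination of $\nabla A(x)$, $\nabla A(\Pi x)$ and $x-\Pi x$. All three lie in $\mathcal W$.

Choosing $\delta'$ and $\gamma'$ small enough at each of the finitely many steps proves the lemma. ∎

Apply Lemma 7 to each $A_i$ and the family of all $\mathcal V(t,\tau,i)$. Put $\hat F_i=\hat A_i+B_i$, with mean $\hat F$. The changes occur only where $z_T$ is close to zero. There $F$ and $\|\nabla F\|$ are bounded away from zero, by (9) and Lemma 5. So, for small $\gamma$, the functions $\hat F$ and $\|\nabla\hat F\|$ are everywhere within a factor $2$ of $F$ and $\|\nabla F\|$. Lemma 4(a) remains valid.

**Lemma 8.** For every $N$ there are a dimension $d$, random functions $\tilde F_i$ on $\mathbb R^d$ with mean $\tilde F$, and a random map $x\mapsto y(x)$ with $y(0)=0$, such that:

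(a) The $\tilde F_i$ are individually $O(\chi)$-smooth and $O(1)$-smooth on average, with gradient variance $O(s^2)$.

(b) For a function $a\ge0$ with $a(0)=0$,
$$\tilde F(x)=\hat F(y(x))+\tfrac12a(x)^2,\qquad\min\tilde F=0,\qquad\|\nabla\hat F(y(x))\|+a(x)\le C\|\nabla\tilde F(x)\|.$$

(c) Suppose a without-replacement algorithm makes at most $N$ queries in $K\le T$ epochs. With probability at least $1/2$, the point $y(\hat x)$ has $|z_t|\le1/2$ for all $t\ge K$.

*Proof.* Let $d_0$ be the dimension of the domain of $F$. Apart from the penalty, all terms have bounded gradients, and $\mathcal C$ is compact. So there is a finite $\Lambda\ge1$ such that
$$\langle\nabla\hat F(y),y\rangle\ge-\Lambda\min\{1,\|\nabla\hat F(y)\|\},\qquad\|\nabla\hat F_i(y)\|\le\Lambda+C\|y\|.$$
Take $B\ge2\Lambda$ larger than the norm of a minimizer of $\hat F$. Let $p$ be smooth, nondecreasing and concave, with $p(u)=u$ on $[0,2B]$, $p\le4B$ and $|p''|\le C/B$. The map $\varrho(x)=p(\|x\|)x/\|x\|$ is $1$-Lipschitz, and its second derivative is $O(1/B)$.

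For a uniformly random isometry $U:\mathbb R^{d_0}\to\mathbb R^d$, set
$$y(x)=U^\top\varrho(x),\qquad a(x)=(\|x\|-B)_+,\qquad\tilde F_i(x)=\hat F_i(y(x))+\tfrac12a(x)^2.$$
Part (a) follows from the chain rule, since $\|\nabla\hat F_i(y)\|=O(B)$.

For (b), put $e=\|\nabla\tilde F(x)\|$. The radial derivative gives
$$a\le e+\tfrac12\min\{1,\|\nabla\hat F(y)\|\}.$$
If $\|x\|\le2B$, then also $\|\nabla\hat F(y)\|\le e+a$, and both quantities are $O(e)$. If $\|x\|>2B$, then $e\ge\|x\|/4$, while both quantities are $O(\|x\|)$.

For (c), choose $\delta\le\theta_T/2$ such that $\hat F_i=\hat F_i\circ\Pi_{\mathcal V}$ within distance $\delta$ of every $\mathcal V=\mathcal V(t,\tau,i)$. Consider an ideal oracle that replaces $\hat F_i$ by $\hat F_i\circ\Pi_{\mathcal V}$, where $\mathcal V$ belongs to the current visit. Its replies depend on $U$ only through the restriction $U|_{\mathcal V}$.

Fix the algorithm's coins. The subspaces increase, and each is determined by earlier replies. By induction over the visits, conditionally on the restrictions revealed so far, $U|_{\mathcal V^\perp}$ is a uniform isometry into $(U\mathcal V)^\perp$. Every query, and the output, therefore satisfies
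$$\mathbb E\operatorname{dist}^2(y(x),\mathcal V)\le\frac{16B^2d_0}{d-d_0}.$$
For large $d$, all $N+1$ distances are below $\delta$ with probability at least $1/2$. On this event the real and ideal runs coincide. The last subspace has $z_t=0$ for all $t\ge K$, which proves (c). ∎

### B.5 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Take $q=1$. By Lemmas 5 and 8, after at most $T$ epochs we have $\mathbb E\|\nabla\tilde F(\hat x)\|\ge c_1$ for an absolute constant $c_1>0$. Let $C_1$ bound the constants in Lemma 8(a). Define
$$f_i(x)=\frac{L\alpha^2}{C_1}\tilde F_i(x/\alpha),\qquad\alpha=\frac{2C_1\epsilon}{c_1L}.$$
Then Assumptions 2 and 3 hold, and $\mathbb E\|\nabla f(\hat x)\|\ge2\epsilon$.

The gradient variance is $O(s^2\epsilon^2)$. We therefore run the construction with $\nu=c\sigma/\epsilon$, which ensures Assumption 1. The hypothesis on $\sigma$ gives $\nu\ge\log(2n)$. This choice of $\nu$ changes (2) only by a constant factor.

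Finally, Lemma 4(b) gives $f(0)-f^*\le CT\rho\epsilon^2/L$. This is at most $\Delta$ for $T=\lfloor cQ/\rho\rfloor$. ∎

**Proof of Corollary 2.** Here $\nu=20\sigma/\epsilon$ again. For the lower bound, take $\chi=1$ and $n=\lceil\nu^5\rceil$. Then $\rho=\Theta(\nu^2)$, and the hypotheses give $Q\ge C\rho$ and $\sigma\ge C\epsilon\log n$. By (4), $\Omega(\nu^3Q)$ samples are needed.

For the upper bound, take $\chi=\infty$. Theorem 1 gives $O(n+\nu^3Q)$ samples, which suffices if $n\le400\nu^3Q$.

For larger $n$ we have $\rho=n/\nu^3$, $s=\nu$, $k=\nu^2$ and $r\ell\ge100Q$. Omit the full-gradient epoch, and start each round with the plain minibatch gradient. By Lemma 2, its variance and squared bias are both at most $8\sigma^2/\nu^2$. The proof of (5) therefore applies to a single phase stopped after $\lceil84Q/r\rceil\le\ell$ rounds. This uses $O(\nu Q)$ samples. ∎

## C Missing Proofs under the PL Condition

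**Proof of Theorem 3.** *Upper bound.* Since $\sigma=\infty$, we have $\ell=1$. By (5) and the PL condition, $\lceil42\kappa/H\rceil$ phases halve the expected gap. Restart from the output $\lceil\log_2(\Delta/\epsilon)\rceil$ times. For $\rho<4$, use gradient descent.

*Lower bound.* Use (8) with $q<1$. We first show that
$$F(x)\le\frac{C\rho}{1-q}\|\nabla F(x)\|^2.\tag{11}$$

Put $e=\|\nabla F(x)\|$, and let $t$ be the number of stages $t'$ with $\epsilon_0\theta_{t'}\ge e$. By Lemma 5, the first $t$ exits have absolute value at least $\rho$, so their stage selectors vanish near $x$. Every later stage has scale less than $e/\epsilon_0$. By the table in Lemma 4, the terms $\omega S$ thus contribute $O(\rho e^2)$ to the value of $F$ and $O(\sqrt\rho\,e)$ to its gradient.

Let $F_\circ$ be the rest of $F$. It is separable over blocks, and $\|\nabla F_\circ\|^2=O(\rho e^2)$. A block other than an exit contributes a squared distance to a convex set, which is bounded by a constant times its squared gradient. An exit contributes, up to scaling,
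$$\varphi(z)=M_2h_\rho(|z|)+\tfrac{M_3}2\operatorname{dist}^2(z,[0,\rho+2]).$$
Since $M_3\gg M_2$ and $h_\rho$ is quadratic on $[\rho,\rho+1]$, we have $\varphi\le C(\varphi')^2$ for $|z|\ge\rho$. Everywhere we have $\varphi\le C(\rho+(\varphi')^2)$. Hence
$$F_\circ(x)\le C\|\nabla F_\circ(x)\|^2+C\rho\sum_{t'>t}\theta_{t'}^2\le\frac{C\rho e^2}{1-q},$$
which proves (11).

By Lemma 8(b), $\tilde F$ also satisfies (11), with a larger constant. Choose $1-q=C\rho/\kappa\le1/2$. Rescale as in the proof of Theorem 2, now choosing $\alpha$ so that $f(0)-f^*=\Delta$. Then Assumptions 2–4 hold.

Consider an algorithm using $K$ epochs, and take $T\ge K+1/(1-q)$. By Lemmas 4(b) and 8(c),
$$\mathbb E[f(\hat x)-f^*]\ge c\Delta\,\frac{\sum_{t=K}^T\theta_t^2}{\sum_{t=1}^T\theta_t^2}\ge c'\Delta q^{2K}\ge c'\Delta e^{-4(1-q)K}.$$
For $\epsilon\le c\Delta$, this exceeds $\epsilon$ unless $K=\Omega((\kappa/\rho)\log(\Delta/\epsilon))$. ∎
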